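# Randomly Initialized PCA-L1 on Gaussian Data: The Sample Exponent Is 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

PCA-L1 is the standard iteration for finding a direction of large L1 dispersion. It reaches a local maximum, which need not be the principal component. We determine how many samples it needs from a uniformly random start, for zero-mean Gaussian data in dimension $d$ with a fixed relative gap between the two largest eigenvalues. Up to logarithmic factors, $n=d^{4/3}$ samples suffice for every such covariance, and the error is $\sqrt{d/n}$ after $O(\log n)$ iterations. If the second eigenvalue has multiplicity $m$, then $d^2/m$ samples also suffice, again up to logarithmic factors. For every gap below $1/2$, the exponent $4/3$ cannot be lowered. For fixed $\zeta>0$ and $d^{1+\zeta}\le n\le d^{4/3-\zeta}$, there is a covariance on which PCA-L1 stops almost orthogonal to the principal component, even after polynomially many restarts, although the global maximizer is accurate.

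**Index Terms**

PCA-L1, L1-norm, principal component analysis, random initialization, sample complexity.

## I. Introduction

Principal component analysis (PCA) looks for directions of large variance. To reduce the influence of outliers, Kwak [1] replaced the variance by the L1 dispersion $\sum_i|w^Tx_i|$. His algorithm, PCA-L1, flips every sample into the half-space of the current vector, sums the samples, and repeats. He proved that it finds a local maximum, and suggested restarts as one way to look for the global one. A user also needs to know whether the vector returned is the principal component of the population.

Most later theory treats worst-case data. The maximization is NP-hard [2] and is solvable in polynomial time in fixed dimension [3]. Its approximability is studied in [2], [4], [5]. Convergence of related iterations to stationary points is proved in [6], [7], without identifying the point reached. In [8], the same iteration is linked to conventional PCA for a Gaussian population. We know of no finite-sample guarantee for the unmodified iteration from a random start.

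For some smooth iterations in other models, a random start succeeds with nearly linear sample size [9], [10]. Discontinuous iterations are harder to analyze. The analysis in [11] draws fresh samples at each step. For alternating minimization in phase retrieval on a single sample, [12] uses about $d^{3/2}$ measurements. On the negative side, [13] shows that the influence of a sample on its own centroid can freeze Lloyd's algorithm in high dimension. Bit flipping [14] was introduced to obtain better solutions than those of the PCA-L1 iteration.

In this paper, we settle the sample exponent for the first component of Gaussian data with a fixed eigengap.

- Theorem 1 shows that $\min\{d^{4/3},d^2/m\}$ samples suffice up to logarithmic factors, where $m$ is the multiplicity of the second eigenvalue. This is nearly linear in $d$ for a single spike. The same data are used in all iterations, and the condition number is arbitrary.
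- Theorem 2 shows that both expressions are sharp up to arbitrarily small powers of $d$, when the relative gap is below $1/2$.

The exponent has a heuristic explanation. Each sample supports its own polarity with a weight of order up to $d/n$, which acts as static friction. Suppose the iterate is near the second eigenspace. The principal component pulls it with a force $m^{-1/2}$, and sampling noise pushes it with a force $\sqrt{m/n}$. The larger force is at least $n^{-1/4}$, and this exceeds $d/n$ exactly when $n>d^{4/3}$.

We use Gaussian conditioning [15], [16] in an exact sequential form, as in [17], [18]. The description of a sample's field as a Gaussian term plus a memory of its past comes from dynamical mean-field theory [19], [20]. Here the signal $d^{-1/2}$ can be far smaller than the friction, and the update is discontinuous. Our main observation is that the memory coefficients are nonnegative, so that monotonicity can take the place of smoothness. We then prove that noise keeps the iterate moving above the threshold, and that an energy barrier can trap it below the threshold.

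Section II sets up the problem. Section III proves convergence, Section IV constructs the failure, and Section V concludes.

## II. Problem formulation

Let $x_1,\dots,x_n$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^d$, $d\ge2$. By rotating and scaling, we take $\Sigma$ diagonal, with
$$1=\lambda_1>\lambda_2\ge\dots\ge\lambda_d\ge0,\qquad \lambda_2\le1-\gamma .$$
The gap $\gamma>0$ is fixed. The principal component $w^\circ$ is the first coordinate vector, and $m$ is the multiplicity of $\lambda_2$.

(Algorithm: PCA-L1 from a random start)

1) Draw $w(0)$ uniformly from the unit sphere, independently of the data.
2) Compute the polarities $s_t(i)=\operatorname{sign}(w(t)^Tx_i)$.
3) Let $w(t+1)$ be $\sum_is_t(i)x_i$, normalized.
4) Stop if $w(t+1)=w(t)$, and otherwise return to Step 2.

Ties have probability zero, so the tie-breaking step of [1] is never used. We extend the sequence as a constant after it stops.

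Write $x_i^T$ as the $i$-th row of $G\Sigma^{1/2}$, where $G$ is an $n\times d$ standard Gaussian matrix. Let $w(0)$ be the direction of $w_0\sim N(0,I)$, and put $c=\sqrt{2/\pi}$. Then $\Sigma^{1/2}w(t)$ is a positive multiple of $b_t$, where
$$b_0=\Sigma^{1/2}w_0,\qquad s_t=\operatorname{sign}(Gb_t),\qquad b_{t+1}=|b_t|\,\Sigma\,\frac{G^Ts_t}{cn}.\tag{1}$$
Here $|\cdot|$ is the Euclidean norm. Let $\beta_t=b_t/|b_t|$, let $\alpha_t$ be its first coordinate, and let $\theta_{t,r}$ be the sine of the angle between $\beta_t$ and $\beta_r$.

We compare (1) with the power method. Put
$$N_t=|\Sigma^tb_0|,\qquad \beta_t^*=\frac{\Sigma^tb_0}{N_t},\qquad \ell_t=\frac{N_{t+1}}{N_t},\qquad U_{j,l}=\frac{N_j}{N_l}\Sigma^{l-j}\quad(j\le l).$$
The $\beta_t^*$ have nonnegative inner products. By Cauchy–Schwarz, $\log N_t$ is convex, so $\ell_t$ is nondecreasing.

**Conventions.** Put $T=\lceil5\gamma^{-1}\log n\rceil$. We write $a\lesssim b$ or $a=\tilde O(b)$ for a bound by $(\log n)^Cb$ for large $n$. The constant $C$ depends only on $\gamma$, and on $\zeta$ in Section IV. The symbol $\asymp$ means equality up to constant factors, and "w.o.p." means with probability $1-n^{-\omega(1)}$.

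The letter $\varepsilon$ denotes a number at most $(\log n)^{-C_1}$. The constant $C_1$ is chosen last, so that the powers of $\varepsilon$ below dominate all hidden logarithms. We use standard concentration inequalities, Gaussian singular value bounds, and the VC inequality [21].

We call $w_0$ *regular* if
$$\operatorname{tr}\Sigma^{2t+1}\lesssim N_t^2\lesssim\operatorname{tr}\Sigma^{2t+1}\qquad(t\le T+1).$$
A nonnegative Gaussian quadratic form is below $x$ times its mean with probability $O(\sqrt x)$. Together with Markov's inequality, this shows that $w_0$ is regular with probability $1-o(1)$.

Chebyshev's sum inequality gives $\operatorname{tr}\Sigma^a\operatorname{tr}\Sigma^b\le d\operatorname{tr}\Sigma^{a+b}$. Hence, for regular $w_0$,
$$\|U_{j,l}\|_F\lesssim\sqrt d,\qquad \kappa_t:=\frac{\sqrt d\,\|\Sigma\|_F}{n\,\ell_{t-1}}\le\frac{\sqrt d\,\|U_{0,1}\|_F}{n}\lesssim\frac dn .\tag{2}$$
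We set $\kappa_0=0$. The number $\kappa_t$ will bound the friction at time $t$.

## III. Solution: tracking PCA-L1 from a random start

### A. Local convergence

*Lemma 1:* Let $\vartheta=\sqrt{d/n}\,\log n\le\gamma/10$. With probability $1-o(1)$, the following holds for every initial vector. If $|\alpha_{t_0}|\ge1/2$, then $\sin\angle(w(t),w^\circ)=O(\vartheta/\gamma)$ for all $t\ge t_0+T$.

*Proof:* For a unit vector $\beta$, the mean of $G^T\operatorname{sign}(G\beta)/(cn)$ is $\beta$. We bound the largest deviation by symmetrization. Given $G$, there are at most $(n+1)^d$ sign vectors. For each one, the norm of the Rademacher sum has mean at most $\|G\|_F$ and subgaussian scale $O(\|G\|)$. The expected largest deviation is therefore $O(\sqrt{d\log n/n})$, and the largest deviation is at most $\vartheta$ with probability $1-o(1)$.

Let $a_t=\sqrt{1-\alpha_t^2}/|\alpha_t|$. If $|\alpha_t|\ge1/2$, then
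$$a_{t+1}\le(1-\gamma)\frac{a_t+2\vartheta}{1-2\vartheta}\le(1-\gamma/2)a_t+4\vartheta .$$
Thus $a_t\le\sqrt3$ persists, and $a_t=O(\vartheta/\gamma)$ after $T-1$ steps. Since $w(t+1)\propto\Sigma^{1/2}G^Ts_t$, the corresponding tangent for $w(t+1)$ is at most $(a_t+2\vartheta)/(1-2\vartheta)$. ■

On the same event, the dispersion of every unit vector $w$ is $cn|\Sigma^{1/2}w|(1\pm\vartheta)$. A global maximizer therefore has $|\alpha|\ge1/2$. It is a fixed point, so it satisfies the conclusion of Lemma 1. The objective itself thus needs only $\tilde O(d)$ samples.

### B. Exposing the data

Consider a procedure that makes *right queries* $b\mapsto Gb$ and *left queries* $s\mapsto G^Ts$, each determined by $w_0$ and the earlier answers. Let $E=[e_k]$ and $Q=[q_r]$ contain the Gram–Schmidt vectors of the right and left queries made so far. A linearly dependent query contributes a zero column.

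*Lemma 2:* On an extended probability space, there are independent standard Gaussian matrices $\Gamma=[g_k]$ and $H=[h_r]$, independent of $w_0$, such that
$$Gb=\Gamma E^Tb+QH^Tb-QBE^Tb,\qquad G^Ts=E\Gamma^Ts+HQ^Ts-EB^TQ^Ts\tag{3}$$
for all $b$ and $s$ in the spans of the queries. Here $B_{rk}=h_r^Te_k$ if $e_k$ precedes $q_r$, and $B_{rk}=g_k^Tq_r$ otherwise. For polynomially many queries, all entries of $B$ are $\tilde O(1)$ w.o.p.

*Proof:* Given the past, the block of $G$ orthogonal to all earlier queries is standard Gaussian. The part of $Ge_k$ orthogonal to the earlier $q_r$ is therefore fresh. Complete it to a standard Gaussian vector $g_k$ by independent components along those $q_r$. Define $h_r$ in the same way. For a zero column, draw an independent Gaussian vector. By induction, for nonzero $e_k$ and $q_r$,
$$Ge_k=g_k+\sum_{r\text{ earlier}}q_r(h_r^Te_k-g_k^Tq_r),\qquad G^Tq_r=h_r+\sum_{k\text{ earlier}}e_k(g_k^Tq_r-h_r^Te_k).$$
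This is (3). Each $B_{rk}$ is conditionally centered Gaussian with variance at most one. ■

We apply this to the queries $\beta_0,s_0,\beta_1,s_1,\dots$, and write $z_t=\Gamma E^T\beta_t$. The matrix $H$ has $\tilde O(1)$ columns. For a symmetric matrix $U$ and a vector $x$ determined by $w_0$, we have w.o.p.
$$\|UH\|\lesssim\|U\|_F,\qquad|H^Tx|\lesssim|x|,\qquad H^TUH=(\operatorname{tr}U)I+\tilde O(\|U\|_F).\tag{4}$$

The next lemma describes polarities with a nonnegative memory. It is uniform in its parameters, so they may depend on the data.

*Lemma 3:* Let $t\le T$, and let $\Gamma$ have independent rows $g(i)\sim N(0,I_{t+1})$. Consider

- a number $\eta\in[n^{-1/2},1]$;
- unit vectors $a_0,\dots,a_t$ with inner products at least $-1/(2T)$ and pairwise sines $\theta_{j,r}\ge\eta$;
- numbers $K_{j,r}\ge0$ with $k_j=\sum_{r<j}K_{j,r}\le1$;
- signs $s_j(i)$, each being the sign of a number within $\eta$ of $g(i)^Ta_j+\sum_{r<j}K_{j,r}s_r(i)$.

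W.o.p., the following hold for all such choices.

(a) There are $R_r\ge0$ with $\Gamma^Ts_t/(cn)=\sum_{r\le t}R_ra_r+\tilde O(\eta)$ and
$$\Big|\sum_{r\le t}R_ra_r-a_t\Big|\lesssim k_t+\eta,\qquad R_r\lesssim\frac{k_t+k_r+\eta}{\theta_{t,r}}\quad(r<t).$$

(b) The fraction of indices with $s_j(i)\ne s_r(i)$ is $\angle(a_j,a_r)/\pi+\tilde O(k_j+k_r+\eta)$.

(c) Suppose that all $\theta_{j,r}\ge\theta$ and all $k_j+\eta\lesssim\varepsilon\theta$. Then for every index set $I\ni j$ and all real $x_r$,
$$\Big|\sum_{r\in I}x_rs_r\Big|^2\gtrsim n\,x_j^2\min_{r\in I\setminus\{j\}}\theta_{j,r},$$
where an empty minimum is one.

*Proof:* (a) W.o.p. all $|g(i)|\lesssim1$. Round the parameters to a net of mesh $n^{-2}$, absorbing the change into a constant multiple of $\eta$. The net has $\exp(\tilde O(1))$ points.

Let $\chi$ be smooth, nondecreasing, and equal to the sign function outside $(-\eta,\eta)$. For $z\in\mathbb R^{t+1}$, define
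$$\psi_j^\pm(z)=\chi\Big(z_j+\sum_{r<j}K_{j,r}\psi_r^\pm(z)\pm2\eta\Big).$$
Since $K\ge0$, these functions are nondecreasing in each coordinate. At $z_j=g(i)^Ta_j$, induction gives $\psi_j^-\le s_j(i)\le\psi_j^+$. Also $\psi_j^+(z)=\psi_j^-(z+4\eta\mathbf 1)$.

Let $\nu$ be the unit vector along $\sum_ja_j$. Then $\nu^Ta_j\ge\nu_0:=1/(4T+4)$ for all $j$. Take $z_j=g^Ta_j$ with $g$ standard Gaussian. Shifting $g$ by $(4\eta/\nu_0)\nu$ raises every $z_j$ by at least $4\eta$, and changes the law of $g$ by $\tilde O(\eta)$ in total variation. Hence $\mathbb E(\psi_t^+-\psi_t^-)\lesssim\eta$.

Concentration with a union bound over the net, followed by Gaussian integration by parts, gives
$$\Gamma^Ts_t/n=\mathbb E[g\psi_t^+]+\tilde O(\eta),\qquad\mathbb E[g\psi_t^+]=\sum_r\mathbb E[\partial_r\psi_t^+]\,a_r .$$
Put $R_r=\mathbb E[\partial_r\psi_t^+]/c\ge0$. The first bound in (a) holds because $\psi_t^+=\operatorname{sign}z_t$ unless $|z_t|\le k_t+3\eta$.

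For the second bound, integrate along lines parallel to $\nu$. On each line, the derivative of $\psi_t^+$ is at least $\nu_0\partial_r\psi_t^+$. So $\partial_r\psi_t^+$ has integral at most $2/\nu_0$ on the line. It vanishes unless both $|z_t|\le k_t+3\eta$ and $|z_r|\le k_r+3\eta$. A line can therefore contribute only if
$$|(\nu^Ta_t)z_r-(\nu^Ta_r)z_t|\le k_t+k_r+6\eta .$$
The Gaussian variable on the left is constant on each line and has standard deviation at least $\nu_0\theta_{t,r}$. This gives the bound on $R_r$.

(b) We have $s_j(i)=\operatorname{sign}(g(i)^Ta_j)$ outside a slab of half-width $k_j+\eta$. Apply the VC inequality to slabs and to symmetric differences of half-spaces.

(c) Let $P=(a_j^Ta_r)_{j,r\in I}$ and let $V=(2/\pi)\arcsin P$, taken entrywise. Then $V=\sum_{l\text{ odd}}v_lP^{\circ l}$ with $v_l\asymp l^{-3/2}$, and each entrywise power is positive semidefinite.

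Let $\phi$ be the minimum in (c). For $l\ge20\phi^{-2}\log n$, the off-diagonal entries in row $j$ of $P^{\circ l}$ have size at most $n^{-10}$. Summing over these $l$ gives
$$x^TVx+n^{-9}|x|^2\gtrsim\phi\,x_j^2 .$$
Applied to the largest coordinate of $x$, this gives $x^TVx\gtrsim\theta|x|^2$. The term $n^{-9}|x|^2$ can therefore be dropped for every $j$. By (b), the matrix $(s_j^Ts_r/n)$ differs from $V$ by $\tilde O(\varepsilon\theta)$ in norm, so it dominates $V/2$. ■

### C. Tracking the power method

Fix $\theta\le1$ with $\theta\ge\varepsilon^{-2}\max\{d/n,n^{-1/3}\}$, and put $\eta=(n\theta)^{-1/2}$. Then
$$\eta\le\varepsilon^3\theta,\qquad\sqrt{d/n}\le\sqrt d\,\eta\le\varepsilon .\tag{5}$$
We say that the trajectory is *separated up to time $t$* if
$$\theta_{j,r}\ge\theta\quad(r<j<t),\qquad\theta_{j,r}\ge(\kappa_j+\kappa_r+\eta)/\varepsilon\quad(r<j\le t).$$

*Proposition 1:* Let $w_0$ be regular. W.o.p., separation up to a time $t\le T$ implies the following.

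(i) There are $K_{t,r}\ge0$ with $\sum_rK_{t,r}\lesssim\kappa_t$ such that, in every coordinate,
$$G\beta_t=z_t+\sum_{r<t}K_{t,r}s_r+\tilde O(\eta).$$

(ii) There are $R_{t,r}\ge0$ such that
$$\frac{G^Ts_t}{cn}=\sum_{r\le t}R_{t,r}\beta_r+\xi_t,\qquad\xi_t=\frac{HQ^Ts_t}{cn}+\tilde O(\eta).$$
They satisfy $R_{t,t}=1+\tilde O(\varepsilon)$, $R_{t,r}\lesssim\varepsilon$ for $r<t$, and $|\sum_rR_{t,r}\beta_r-\beta_t|\lesssim\kappa_t+\eta$.

(iii) The vector $\bar b_{t+1}=b_{t+1}/N_{t+1}$ has an expansion
$$\bar b_{t+1}=\sum_{l\le t+1}c_l\,\beta_l^*+\sum_{j<l\le t+1}c_{j,l}\,U_{j,l}\,\xi_j\tag{6}$$
with nonnegative coefficients. Those with $l=t+1$ are $1+\tilde O(\varepsilon)$, the others are $\tilde O(\varepsilon)$, and $c_{j,l}\lesssim\ell_{l-1}/\ell_t$. Moreover, $\bar b_{t+1}=\beta_{t+1}^*+\tilde O(\varepsilon)$.

*Proof:* We use induction on $t$. At $t=0$, (i) is exact.

Firstly, we derive (ii) from (i). By the earlier cases of (iii), the $\beta_j$ have inner products at least $-\tilde O(\varepsilon)$. Apply Lemma 3(a) to $a_j=E^T\beta_j$ and substitute in (3). The term containing $B$ contributes $\tilde O(n^{-1/2})$. Separation bounds $R_{t,r}$ for $r<t$. Taking the inner product with $\beta_t$ then gives the estimate for $R_{t,t}$.

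Secondly, we derive (iii). By (1),
$$\bar b_{t+1}=\frac{\Sigma}{\ell_t}\Big(\sum_{r\le t}R_{t,r}\frac{|\bar b_t|}{|\bar b_r|}\bar b_r+|\bar b_t|\,\xi_t\Big),\qquad\frac{\Sigma}{\ell_t}U_{j,l}=\frac{\ell_l}{\ell_t}U_{j,l+1}.$$
The factor $\ell_l/\ell_t$ is at most one, with equality for $l=t$. Since $\beta_l^*=U_{0,l}\beta_0$, substitution gives the form (6).

Inductively, all earlier $|\bar b_r|$ lie in $[1/2,2]$. For each source, $\beta_0$ or $\xi_j$, the running maximum of the sum of its coefficients grows by a factor of at most $1+\tilde O(\varepsilon)$ per step. Its leading coefficient is multiplied by $R_{t,t}$. The initial coefficient is $1$ for $\beta_0$ and $|\bar b_j|$ for $\xi_j$. So the leading coefficient stays within a factor $1+\tilde O(\varepsilon)$ of its initial value, and the others sum to $\tilde O(\varepsilon)$.

By (2), (4) and (5), $|U_{j,l}\xi_j|\lesssim\varepsilon$. This gives the last claim of (iii), and hence $|\bar b_j|=1+\tilde O(\varepsilon)$. The bound $c_{j,l}\lesssim\ell_{l-1}/\ell_t$ comes from the final multiplication by $\Sigma/\ell_t$.

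Finally, we derive (i) at time $t+1$, assuming separation up to that time. Insert (6) into (3). By (4) and $QQ^Ts_j=s_j$,
$$QH^TU_{j,l}\,\xi_j=\frac{\operatorname{tr}U_{j,l}}{cn}\,s_j+Qx,\qquad|x|\lesssim\sqrt{d/n}+\sqrt d\,\eta\lesssim\varepsilon .$$
The terms $QH^T\beta_l^*$ and $QBE^T\beta_{t+1}$ have norm $\tilde O(1)$. Define
$$K_{t+1,j}=\frac1{cn|\bar b_{t+1}|}\sum_lc_{j,l}\operatorname{tr}U_{j,l}\ \ge0 .$$
Since $\operatorname{tr}U_{j,l}\le\|\Sigma\|_F\|U_{j,l-1}\|_F/\ell_{l-1}$, these numbers sum to $\tilde O(\kappa_{t+1})$.

The remainder has norm $\tilde O(1)$ and lies in the span of $s_0,\dots,s_t$. By Lemma 3(c), its coefficients in that basis are $\tilde O(\eta)$, and so are its entries. Earlier errors enter this step only through $x$, and $|x|\le1$ once $C_1$ is large. The logarithmic factors therefore do not grow with $t$. ■

### D. Convergence from a random start

*Theorem 1:* For every $\gamma>0$ there is a constant $C$ with the following property. In the Gaussian model of Section II, suppose that
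$$n\ge(\log n)^C\min\{d^{4/3},\,d^2/m\}.$$
Then, with probability $1-o(1)$ as $n\to\infty$, uniformly in $d$ and $\Sigma$, randomly initialized PCA-L1 satisfies
$$\sin\angle(w(t),w^\circ)\le C\sqrt{d/n}\,\log n\qquad\text{for all }t\ge C\log n .$$
In particular, its output satisfies this bound.

*Proof:* Put
$$\varepsilon=(\log n)^{-C_1},\qquad\theta_0=\max\{n^{-1/4},\sqrt{m/n}\},\qquad\theta=\varepsilon\theta_0 .$$
For $C\ge6C_1$, this $\theta$ is admissible in Proposition 1. By (2) and (5), the trajectory is separated as long as all its pairwise sines are at least $\theta$.

With probability $1-o(1)$, $w_0$ is regular, all its coordinates are $\tilde O(1)$, and $|w_0(1)|\gtrsim1$. By symmetry, assume $w_0(1)>0$. Then $\alpha_0\gtrsim d^{-1/2}$. We show by induction that, until $\alpha_t$ exceeds $1/2$, it grows geometrically and all pairwise sines are at least $\theta$.

*1) Growth of the signal.* Suppose these claims hold up to time $t$, and $\alpha_t\le1/2$. By (4) and (5), $|\xi_t(1)|\lesssim\eta\lesssim\varepsilon\alpha_0$. By (ii), the first coordinate of $G^Ts_t/(cn)$ is at least $(1-\tilde O(\varepsilon))\alpha_t$. Also
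$$|\Sigma G^Ts_t|/(cn)\le|\Sigma\beta_t|+\tilde O(\varepsilon)\le1-3\gamma/8+\tilde O(\varepsilon).$$
Hence
$$\alpha_{t+1}\ge(1+\gamma/4)\alpha_t,\qquad\alpha_{t+1}\ge\beta_{t+1}^*(1)/4 .\tag{7}$$
The second inequality uses $b_{j+1}(1)\ge(1-\tilde O(\varepsilon))b_j(1)$ for $j\le t$, together with (iii).

*2) A small step forces many nearly equal eigenvalues.* Suppose that $t$ is the first time at which $\theta_{t,r}<\theta$ for some $r<t$. The inner product of $\beta_t$ and $\beta_r$ exceeds $-1/2$, so $|\beta_t-\beta_r|\le2\theta$. By (7), $\beta_t^*(1)\lesssim\alpha_t\lesssim\theta$. By (iii), $|\beta_t^*-\beta_r^*|\lesssim\varepsilon$. Put
$$\bar\lambda=(N_t/N_r)^{1/(t-r)},\qquad W=\{k:|\lambda_k/\bar\lambda-1|\le\sqrt\varepsilon\}.$$
We have $\beta_t^*(k)=(\lambda_k/\bar\lambda)^{t-r}\beta_r^*(k)$. For $k\notin W$, it follows that $|\beta_t^*(k)-\beta_r^*(k)|\ge\frac12\sqrt\varepsilon\,|\beta_t^*(k)|$. Thus the squared mass of $\beta_t^*$ outside $W$ is $\tilde O(\varepsilon)$.

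Every coordinate satisfies $\beta_t^*(k)^2\lesssim\beta_t^*(1)^2\lesssim\theta^2$. For $k\ge2$, regularity also gives $\beta_t^*(k)^2\lesssim1/m$. Therefore
$$|W|\gtrsim\max\{\theta_0^{-2},m\}\ge n\theta_0^2\ge\sqrt n .\tag{8}$$

*3) Noise in these directions forces a large step.* For $j\le t$, put $\rho_j=\bar\lambda^{t-j}N_j/N_t$. The diagonal entries of $U_{j,l}$ on $W$ are $(\rho_j/\rho_l)(1+\tilde O(\sqrt\varepsilon))$. Writing $\Pi_W$ for the coordinate projection, we obtain
$$\rho_j\,|\Pi_W\beta_j^*|=1+\tilde O(\sqrt\varepsilon).$$
The sequence $\log\rho_j$ is convex and vanishes at $r$ and $t$. Let $r_0\le r$ be the first index with $\rho_{r_0}\le2$. There are three consequences.

- For $r_0\le j\le t$, we have $1/2\le\rho_j\le2$.
- For $r\le j\le t$, we have $\rho_j=1+\tilde O(\sqrt\varepsilon)$ and $|\beta_j-\beta_t|\lesssim\varepsilon^{1/4}$. Lemma 3(b) then gives $|s_j-s_{t-1}|\lesssim\varepsilon^{1/8}\sqrt n$ for $r\le j<t$.
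- For $j<r_0$, we have $|\Pi_W\beta_j^*|\le0.51$, so $\theta_{t-1,j}\ge1/2$. By Lemma 3(c), the distance from $s_{t-1}$ to the span of these $s_j$ is $\gtrsim\sqrt n$.

Let $\Pi$ project onto the vectors supported on $W$ that are orthogonal to all $\beta_l^*$ and all $\Sigma^lh_j$ with $l\le T$ and $j<r_0$. Its rank is $|W|-\tilde O(1)$. For each fixed pair $(r,t)$, it is independent of the $h_j$ with $j\ge r_0$. So w.o.p., for all pairs satisfying (8), the matrix with columns $\Pi h_j$, $r_0\le j<t$, has all its singular values of order $\sqrt{|W|}$. The third consequence now gives
$$|\Pi HQ^Ts_{t-1}|\gtrsim\sqrt{n|W|}.$$

Apply $\Pi$ to the expansions (6) of $\beta_t$ and $\beta_r$. The vectors $\beta_l^*$ disappear, as do the terms $U_{j,l}HQ^Ts_j$ with $j<r_0$.

The entries of $U_{j,l}$ on $W$ are comparable to each other, so (2) gives $\|\Pi_WU_{j,l}\|\lesssim\sqrt{d/|W|}$. The $\tilde O(\eta)$ parts of the $\xi_j$ thus contribute $\tilde O(\varepsilon/\sqrt{|W|})$. By (8), this is $\tilde O(\varepsilon\sqrt{|W|/n})$.

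The terms with $r_0\le j<r$ have weight $\rho_j(1+\tilde O(\sqrt\varepsilon))$ in both expansions. They cancel up to $\tilde O(\sqrt{\varepsilon|W|/n})$. What remains is
$$\Pi(\beta_t-\beta_r)=\frac{t-r}{cn}\,\Pi HQ^Ts_{t-1}+\tilde O\big(\varepsilon^{1/8}\sqrt{|W|/n}\big).$$
Hence $|\beta_t-\beta_r|\gtrsim\sqrt{|W|/n}\gtrsim\theta_0$. For large $C_1$, this contradicts $|\beta_t-\beta_r|\le2\varepsilon\theta_0$.

The induction is complete. By (7), $\alpha_t>1/2$ for some $t\le T$, and Lemma 1 finishes the proof. ■

## IV. A covariance on which PCA-L1 fails

*Theorem 2:* Fix $\lambda\in(1/2,1)$ and $\zeta\in(0,1/6)$. Let $d$ be large and $d^{1+\zeta}\le n\le d^{4/3-\zeta}$. There is a covariance with $\lambda_1=1$ and with $\lambda_2=\lambda$ of multiplicity $m=\lceil d^{2-\zeta/2}/n\rceil$ for which, on Gaussian data, the output $w$ of randomly initialized PCA-L1 satisfies
$$|w^Tw^\circ|\le d/n$$
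with probability $1-n^{-\omega(1)}$. The same holds simultaneously for polynomially many independent random starts on the same data.

The last sentence follows from the preceding one by a union bound. The proof of the main claim occupies this section.

### A. Construction

Put
$$\Omega=\frac dn,\qquad v=\sqrt{\frac mn},\qquad\tau=\lceil100/\zeta\rceil+2,\qquad\mu=\Big(\Omega\sqrt{m/d}\Big)^{1/(\tau-5/4)},$$
and take
$$\Sigma=\operatorname{diag}(1,\ \lambda I_m,\ \mu I_{d'}),\qquad d'=d-m-1 .$$
Then $d^{-\zeta/100}\le\mu\le d^{-\zeta/\tau}$ and $\|\Sigma\|_F\asymp\mu\sqrt d$. The assumptions on $n$ also give
$$\Omega\le\mu^{100},\qquad m^{-1/2}\le v\lesssim\mu^{25}\Omega,\qquad\sqrt{m/d}\ge\mu^{-25}\Omega .\tag{9}$$
The vector $w_0$ is regular w.o.p. We use Proposition 1 with $\varepsilon=\mu^{1/10}$ and $\theta=\mu^{-1/5}\Omega$, so that $\eta\le d^{-1/2}\le v$.

Three scales will matter: the last large step $\delta$, the friction $\omega$, and the width $\sigma$ of the trap. They are
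$$\delta=\mu^{3/4}\Omega\quad\gg\quad\omega=\frac{\mu d'}{c\lambda n}\quad\gg\quad\sigma=\mu^{11/10}\Omega .$$

Call the first $m+1$ coordinates *slow* and the others *fast*, marked by superscripts $s$ and $f$. Split $G=[A,Z]$ accordingly. A union bound shows that w.o.p., for all row sets $I$,
$$\|A_I\|\lesssim\sqrt{|I|+m},\qquad\|Z_I\|\lesssim\sqrt{|I|+d},\qquad\|Z_IZ_I^T-d'\,\mathrm{Id}\|\lesssim\sqrt{d|I|}\ \text{ if }|I|\le d .\tag{10}$$

We use the normalization $\tilde b_{t+1}=\Sigma G^Ts_t/(c\lambda n)$. Since $\tau$ is constant, logarithmic factors may accumulate over the first $\tau$ steps. All statements below hold w.o.p.

### B. The initial transient

*Lemma 4:* The trajectory is separated up to time $\tau$, and the following hold.

(a) $\theta_{\tau,\tau-1}\gtrsim\delta$, and the set $F=\{i:s_\tau(i)\ne s_{\tau-1}(i)\}$ has size $\tilde O(n\delta)$.

(b) $\tilde b_{\tau+1}^s=(1+\rho)\tilde b_\tau^s+\tilde O(v)$, with $\rho=\tilde O(\Omega)$. Also $|\tilde b_\tau|=1+\tilde O(\Omega)$, $|\tilde b_\tau^f|\lesssim\sqrt\Omega$, and $|\tilde b_{\tau+1}(1)|\lesssim v$.

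(c) The distance from $\beta_{\tau-1}^s$ to the line through $\beta_\tau^s$ is $\tilde O(v)$.

*Proof:* Let $\phi_t$ and $\phi_t'$ be the components of $\beta_t$ along the normalized parts of $b_0$ in the $\lambda$-eigenspace and the $\mu$-eigenspace. Put
$$f_t=(\mu/\lambda)^t\,\phi_0'/\phi_0\asymp\mu^{t+1/2}\sqrt{d/m}.$$
The choice of $\mu$ gives $f_{\tau-1}\asymp\delta$.

*1) Separation.* Assume separation up to a time $t<\tau$. By (ii) and (4),
$$\frac{\phi_{t+1}'}{\phi_{t+1}}=\frac\mu\lambda\cdot\frac{\phi_t'+\tilde O(\Omega)}{\phi_t+\tilde O(\Omega)} .$$
By (iii), $\phi_{t+1}^2+\phi_{t+1}'^2=1-o(1)$. Both $1/f_0$ and $f_{\tau-2}$ are $\gtrsim\mu^{-1/4}\Omega$. Inductively, therefore, $\phi_t\asymp\min\{1,1/f_t\}$ for $t\le\tau$, and
$$\phi_t'/\phi_t=(1+o(1))f_t\quad(t<\tau),\qquad|\phi_\tau'|\lesssim\mu\Omega .$$
For $r<t\le\tau$, it follows that
$$\theta_{t,r}\ge|\phi_t\phi_r'-\phi_r\phi_t'|\gtrsim\min\{1/f_0,\ f_r\}.$$
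This is $\gtrsim\mu^{-1/4}\Omega$ for $r\le\tau-2$, and $\gtrsim\delta$ for $r=\tau-1$. All $\kappa_j\lesssim\Omega$. Since $\ell_{\tau-2}\asymp1$, we have $\kappa_{\tau-1},\kappa_\tau\asymp\mu\Omega$. Thus separation extends step by step to time $\tau$.

*2) The slow part.* We claim that, for $t\le\tau$,
$$|\alpha_{t+1}|\lesssim v|\beta_{t+1}^s|,\qquad\angle(\beta_{t+1}^s,\beta_t^s)\lesssim v/\phi_t .\tag{11}$$
Initially $|\alpha_0|\lesssim m^{-1/2}\phi_0\le v\phi_0$. Assume (11) at earlier times. Since $v/\phi_0\lesssim\sqrt\Omega$, the slow direction has barely turned, and $|\beta_r^s|\asymp\phi_r\lesssim\phi_t$ for $r\le t$. Summing the angles shows that each $\beta_r^s$ is within $\tilde O(v)$ of the line through $\beta_t^s$.

By (4), $|\xi_t^s|\lesssim v$. Hence, by (ii), the slow part of $G^Ts_t/(cn)$ is $(1+o(1))\beta_t^s+\tilde O(v)$. Its first coordinate is $\tilde O(v\phi_t+\eta)=\tilde O(v\phi_t)$, because $v\phi_0\gtrsim d^{-1/2}$. On the slow block, multiplication by $\Sigma/\lambda$ changes only that coordinate, by a constant factor. This proves (11) and (c).

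*3) The fast part.* We have $|\tilde b_{t+1}^s|\asymp\phi_t$ and $|\tilde b_{t+1}^f|\lesssim\mu(|\beta_t^f|+\sqrt\Omega)$. By induction, $|\beta_t^f|/\phi_t\lesssim f_t+\sqrt\Omega$.

When $f_t\le1$, (ii) gives $|\tilde b_{t+1}^s|=|\beta_t^s|+\tilde O(\Omega)=1+\tilde O(\Omega+f_t^2)$. Together with (11), this shows that whenever $f_{t-1}\le1$ and $t\le\tau$,
$$\tilde b_{t+1}^s=(1+\rho_t)\tilde b_t^s+\tilde O(v),\qquad|\rho_t|\lesssim\Omega+f_{t-1}^2 .$$
Taking $t=\tau$ proves (b).

By (10) and Lemma 3(b), $|\tilde b_{t+1}^f-\tilde b_t^f|\lesssim\mu(\theta_{t,t-1}+\Omega)$. Hence, for the same values of $t$,
$$\theta_{t+1,t}\lesssim|\tilde b_{t+1}-(1+\rho_t)\tilde b_t|\lesssim\mu(\theta_{t,t-1}+f_{t-1}+\Omega).$$
At the first $t$ with $f_{t-1}\le1$, we have $f_{t-1}\gtrsim\mu$, and so $\theta_{t,t-1}\lesssim f_{t-1}$ by the bound on the fast parts. The recursion preserves this estimate up to $t=\tau$. Lemma 3(b) now gives (a). ■

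### C. Half of the boundary is missing

Put $Y=G\beta_\tau$ and $x_-=\max\{-x,0\}$. A sample in $F$ has just flipped, and its own contribution to the next iterate adds $2\omega$ to its margin. Because $\delta\gg\omega$, about half of the samples near the boundary belong to $F$. The next lemma quantifies this. Without the term $\omega\mathbf 1_F$, its constant would be $c/4$.

After the query $s_\tau$, add the $m+1$ slow coordinate vectors as right queries in Lemma 2. For a slow vector $\Delta$, put $z_\Delta=\Gamma E^T\Delta$. By (3),
$$|A\Delta-z_\Delta|\lesssim\sqrt m\,|\Delta| .\tag{12}$$

*Lemma 5:* For all $x\ge0$, at most $\tilde O(n(x+\eta))$ samples have $|Y_i|\le x$. For all slow $\Delta$ with $|\Delta|\lesssim\sigma$,
$$\frac1n\sum_i\big(|Y_i|+\omega\mathbf 1_F(i)+s_\tau(i)z_\Delta(i)\big)_-\le\frac c8|\Delta|^2+\tilde O(\varepsilon\sigma^2).$$

*Proof:* For a pattern $p=(p_0,\dots,p_{\tau-1})\in\{\pm1\}^\tau$, let $k(p)=\sum_rK_{\tau,r}p_r$. By (i), a sample with past polarities $p$ satisfies
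$$|Y_i-z_\tau(i)-k(p)|\le\eta',\qquad p_rz_r(i)\ge-k_r'\quad(r<\tau),$$
where $\eta'\lesssim\eta$ and $k_r'\lesssim\kappa_r+\eta$. There are constantly many patterns, so the first claim follows from the VC inequality for slabs.

Write $x_p=p_{\tau-1}(z_\tau+k(p))$. Outside $F$ we have $s_\tau(i)=p_{\tau-1}$. The $i$-th summand is therefore at most the value, at the $i$-th row of $\Gamma$, of
$$\Phi=(\omega-|z_\Delta|)_-+\sum_p\mathbf 1\{p_rz_r\ge-k_r'\ \ \forall r<\tau\}\;\mathbf 1\{x_p\ge-\eta'\}\;(x_p+p_{\tau-1}z_\Delta-\eta')_- .$$
This function has subgaussian scale $\tilde O(\sigma)$ and depends on $O(m)$ parameters. Round them to a net of mesh $n^{-3}$, enlarging $\eta'$ and $k_r'$ slightly. A union bound shows that the empirical mean is at most $\mathbb E\Phi+\tilde O(\sigma v)$. The expectation is over one Gaussian row, with the parameters held fixed.

To bound $\mathbb E\Phi$, we may restrict to $|z_\Delta|\lesssim\sigma$, which removes the first term. Let $z_r^\perp$ and $z_\Delta^\perp$ be the residuals after regression on $z_\tau$. Where a summand is nonzero, $|z_\tau|\lesssim\kappa_\tau$. There we have
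$$z_\Delta=z_\Delta^\perp+\tilde O(\varepsilon\sigma),\qquad p_rz_r^\perp\ge-\tilde O(\kappa_r+\kappa_\tau+\eta).$$
The variable $z_r^\perp$ has standard deviation $\theta_{\tau,r}$. By separation, only the pattern $p_r=\operatorname{sign}z_r^\perp$ is possible, except on an event of probability $\tilde O(\varepsilon)$ that is independent of $z_\tau$. Integrate first over $z_\tau$, whose density is at most $c/2$. This gives
$$\mathbb E\Phi\le\frac c4\,\mathbb E\big(\operatorname{sign}(z_{\tau-1}^\perp)\,z_\Delta^\perp\big)_-^2+\tilde O(\varepsilon\sigma^2).$$

The covariance of $z_{\tau-1}^\perp$ and $z_\Delta^\perp$ is $\Delta^T\beta^\perp$, where $\beta^\perp$ is the part of $\beta_{\tau-1}$ orthogonal to $\beta_\tau$. By Lemma 4(c), the slow part of $\beta^\perp$ is within $\tilde O(v)$ of the line through $\beta_\tau^s$. Its component along that line is $\tilde O(\theta_{\tau,\tau-1}\sqrt\Omega)$, since $\beta^\perp\perp\beta_\tau$ and $|\beta_\tau^f|\lesssim\sqrt\Omega$.

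The covariance is thus $\tilde O(\varepsilon\sigma\theta_{\tau,\tau-1})$. So $z_\Delta^\perp$ is the sum of a centered Gaussian independent of $z_{\tau-1}^\perp$ and a term of standard deviation $\tilde O(\varepsilon\sigma)$. The last expectation is at most $|\Delta|^2/2+\tilde O(\varepsilon\sigma^2)$. ■

### D. The trap

We now prove Theorem 2. Define
$$M=\operatorname{diag}(1/\lambda,I_m),\qquad\Xi=\frac{\mu(ZZ^T-d'I)}{c\lambda n},\qquad J=\frac{AMA^T}{cn}+\omega I+\Xi .$$
Then $G\tilde b_{t+1}=Js_t$, so $s_{t+1}=\operatorname{sign}(Js_t)$. By Lemma 4(b),
$$Js_\tau=\rho'Y+\omega(s_\tau-s_{\tau-1})+y,\qquad\rho'=1+\tilde O(\Omega),$$
where
$$y=A\big(\tilde b_{\tau+1}^s-(1+\rho)\tilde b_\tau^s\big)+\Xi(s_\tau-s_{\tau-1})-\rho Z\tilde b_\tau^f .$$
For $|I|\lesssim n\sigma$, apply (10) to $I$ and to $I\cup F$. We obtain
$$|y_I|\lesssim v\sqrt{n\sigma}+\mu\delta\sqrt d+\Omega^{3/2}\sqrt d\lesssim\varepsilon\sigma\sqrt{n\sigma}.\tag{13}$$
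The margins at time $\tau$ are
$$m_i:=s_\tau(i)(Js_\tau)_i=\rho'|Y_i|+2\omega\mathbf 1_F(i)+s_\tau(i)y_i .$$

Let $S_t=\{i:s_t(i)\ne s_\tau(i)\}$ and $\Delta_t=MA^T(s_t-s_\tau)/(cn)$. We prove by induction that $|S_t|\le n\sigma$ for every $t\ge\tau$. The argument is deterministic on the events already established, and its constants do not depend on $t$.

*1) One step cannot jump far.* Assume the claim up to time $t$. By (10), $|\Delta_t|\lesssim\sigma$. A sample in $S_{t+1}\setminus S_t$ must satisfy
$$\rho'|Y_i|\le\big|\big(y+A\Delta_t+\Xi(s_t-s_\tau)\big)_i\big| .$$
By (10) and (13), the vector on the right has norm $\tilde O(\sigma\sqrt{n\sigma})$ on any $\lceil n\sigma\rceil$ coordinates. All but $n\sigma$ of its entries are therefore $\tilde O(\sigma)$. Lemma 5 gives $|S_{t+1}|\lesssim n\sigma$, and hence $|\Delta_{t+1}|\lesssim\sigma$.

*2) An energy inequality.* Write $S=S_{t+1}$, $\Delta=\Delta_{t+1}$, and $\mathcal E(s)=s^TJs/(2n)$. A step from $s$ to $s'$ has $(s'-s)^TJs\ge0$, so it raises $\mathcal E$ by at least $\mathcal E(s'-s)$.

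On vectors with $\tilde O(n\sigma)$ nonzero entries, (10) bounds the quadratic form of $\Xi$ by $\tilde O(\omega\sqrt{\sigma/\Omega})=\tilde O(\varepsilon\sigma)$ times the squared norm. Each flip since time $\tau$ has therefore gained at least $(2\omega-\tilde O(\varepsilon\sigma))/n$. At least $|S|$ flips have occurred, so
$$\mathcal E(s_{t+1})-\mathcal E(s_\tau)\ge\frac{2\omega|S|}n-\tilde O(\varepsilon\sigma^2).$$
On the other hand, direct expansion gives
$$\mathcal E(s_{t+1})-\mathcal E(s_\tau)=-\frac2n\sum_{i\in S}m_i+\frac c2\Delta^TM^{-1}\Delta+\frac{2\omega|S|}n+\tilde O(\varepsilon\sigma^2).$$
The terms in $\omega|S|$ cancel, leaving
$$\frac2n\sum_{i\in S}m_i\le\frac c2\Delta^TM^{-1}\Delta+\tilde O(\varepsilon\sigma^2).\tag{14}$$

*3) The barrier.* By the definition of $\Delta$,
$$c\,\Delta^TM^{-1}\Delta=-\frac2n\sum_{i\in S}s_\tau(i)(A\Delta)_i .$$
Combine this with (14). Then use (12), (13), and Lemma 5 applied to $\Delta/\rho'$. We obtain
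$$\frac{c\lambda}2|\Delta|^2\le\frac c2\Delta^TM^{-1}\Delta\le-\frac2n\sum_{i\in S}\big(m_i+s_\tau(i)(A\Delta)_i\big)+\tilde O(\varepsilon\sigma^2)\le\frac c4|\Delta|^2+\tilde O(\varepsilon\sigma^2).$$
Since $\lambda>1/2$, it follows that $|\Delta|^2\lesssim\varepsilon\sigma^2$. Returning to (14) gives $\sum_{i\in S}|Y_i|\lesssim n\varepsilon\sigma^2$.

If $|S|>n\sigma$, at least $n\sigma/2$ samples would have $|Y_i|\lesssim\varepsilon\sigma$. Lemma 5 allows only $\tilde O(n\varepsilon\sigma)$ such samples. Hence $|S|\le n\sigma$, which completes the induction.

For all $t\ge\tau$, we now have $\tilde b_{t+1}^s=\tilde b_{\tau+1}^s+\tilde O(\sigma)$. This vector has norm $1+o(1)$ and first coordinate $\tilde O(\sigma)$. Since $w(t+1)\propto\Sigma^{-1/2}\tilde b_{t+1}$,
$$|w(t+1)^Tw^\circ|\lesssim\sigma=\mu^{11/10}\,d/n .$$
This proves Theorem 2. ■

## V. Conclusion

For zero-mean Gaussian data with a fixed relative eigengap below $1/2$, the worst-case sample exponent of randomly initialized PCA-L1 is $4/3$. The upper bound holds for every fixed gap. It improves toward a linear bound as the multiplicity of the second eigenvalue grows from $d^{2/3}$ to $d$.

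The extra samples are a cost of the iteration and its initialization. By Lemma 1, $\tilde O(d)$ samples suffice for the global maximizer, and also for PCA-L1 started from the conventional principal component. Of the two remedies suggested in [1] that we have examined, this initialization removes the polynomial loss, while polynomially many random restarts do not.

The results concern the first component, and the logarithmic factors have not been optimized. Heavy-tailed data, later components, and the lower bound for gaps of $1/2$ or more remain open.
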